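# A Short Analysis of Online Active Learning with Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization and label complexity guarantees of ALPS, the streaming active learning algorithm of DeSalvo, Gentile and Thune. The algorithm, its slack terms and the assumption on the requester class are unchanged. The proof consists of four lemmas, and its only probabilistic tool is the multiplicative Chernoff bound, which we also prove. It accounts for the dependence of the requester function on the current instance, which the original analysis overlooks. We display a disagreement coefficient that the original statements treat as a constant, and show by example that it cannot simply be dropped.

## 1 Introduction

Labels are often the most expensive part of a training set. A streaming active learner sees one instance at a time and pays only for the labels it asks for. Its goal is to predict as well as a learner that sees every label.

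For the zero-one loss, Dasgupta et al. [2008] achieve this by filling in the missing labels with *pseudo-labels* that provably agree with the best hypothesis in the class. For general losses, Beygelzimer et al. [2009] use importance weighting, and Cortes et al. [2019] sharpen their guarantees. Hanneke and Yang [2019] study surrogate losses as a means of controlling the zero-one risk.

DeSalvo et al. [2021], henceforth DGT, combine the first two approaches in the ALPS algorithm. Under a surrogate loss, a wrong pseudo-label distorts the comparison between hypotheses. ALPS therefore learns *requester functions* that ask for the true label wherever a pseudo-label is unsafe. To our knowledge, the analysis in DGT is the only one available for this algorithm.

### 1.1 Contributions

We reprove both main results of DGT, their Theorems 1 and 2. The original argument has eleven auxiliary statements and imports six results from other papers. Ours has four lemmas and imports none. The guarantees are stated in Section 4 and proved in Appendices A and B. Appendix C, which those proofs do not use, examines the constant hidden in the original statements.

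### 1.2 Main Ideas

First, under the assumption of DGT, learning a requester is a *realizable* problem. The optimal hypothesis–requester pair has zero empirical loss, so it is never discarded, and every relevant importance-weighted loss lies in $[0,1]$. No variance estimates for loss differences are needed.

Second, we compare *square roots* of risks. On this scale, all hypotheses share one confidence radius. The disagreement threshold of ALPS then comes from expanding a square, and so does the generalization bound.

Third, we measure noise by a single integer, the number of wrong pseudo-labels. Before each round we single out the pair that the algorithm would most like to use. A wrong pseudo-label either makes this pair incur a loss or eliminates its hypothesis. Realizability controls the first case, and the Cauchy–Schwarz inequality controls the second.

## 2 Preliminaries and Notation

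The examples $z_n=(x_n,y_n)$ are i.i.d. from a distribution $D$ on $\mathcal X\times\{\pm1\}$. The hypothesis class $H$ and the requester class $R$ are finite sets of real functions on $\mathcal X$. A hypothesis $h$ is *right* at $z=(x,y)$ if $\operatorname{sgn}h(x)=y$, and *wrong* otherwise, where $\operatorname{sgn}0=1$. The loss $\ell$ takes values in $[0,B]$ and dominates the zero-one loss, so $B\ge1$.

We write $\mathbb E_z$ and $\mathbb P_z$ for integration over a fresh $z=(x,y)\sim D$, with everything else held fixed. The risk is $err(h)=\mathbb E_z\,\ell(h(x),y)$. It is minimized over $H$ by $h^*$, and $\nu=err(h^*)$. The *rate* of a requester $r$ is $\mathbb P_z[r(x)>0]$. For a pair $f=(h,r)$ in $F_1=H\times R$, put

$$f(x,y)=\frac1B\,\ell(h(x),y)\,\mathbb I\{r(x)\le0\}.$$

As DGT observe,

$$h\text{ is wrong at }z\ \text{ and }\ r(x)\le0\quad\Longrightarrow\quad f(z)\ge1/B.\tag{1}$$

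After $n$ rounds, $T_n$ holds the examples whose labels were requested and $\hat S_n$ holds the pseudo-labeled ones. Let $V_n$ be the set of hypotheses whose signs agree with all pseudo-labels in $\hat S_n$. The average loss on $\hat S_n\cup T_n$ is $\widehat{err}_n$, and the average loss on $z_1,\dots,z_n$ is $err_n$. We let $N_n=|T_n|$, and we let $M_n$ count the pseudo-labels in $\hat S_n$ that differ from the true label.

Fix $\delta\in(0,1)$. The notation $O$ hides absolute constants. The notation $\tilde O$ also hides powers of $B$ and logarithmic factors in $n$, $1/\delta$ and $|F_1|$.

## 3 The ALPS Algorithm

The algorithm starts with $\hat S_0=T_0=\emptyset$ and maintains a shrinking set of pairs $F_n$.

**Algorithm 1 (ALPS, round $n$).**

1. Receive $x_n$. For $y=\pm1$, let $h_y$ minimize the loss on $\hat S_{n-1}\cup T_{n-1}\cup\{(x_n,y)\}$ among the $h\in V_{n-1}$ with $\operatorname{sgn}h(x_n)=y$. Call $y$ *proposed* if $h_{-y}$ does not exist, or if both hypotheses exist and
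$$\widehat{err}_{n-1}(h_{-y})-\widehat{err}_{n-1}(h_y)>\tilde\Delta_{n-1}.$$
2. Draw $Q_n\sim\mathrm{Bernoulli}(p_n(x_n))$, where
$$p_n(x)=\max_{f,f'\in F_n}\max_y\,\big(f(x,y)-f'(x,y)\big).$$
3. If some $y$ is proposed and $Q_n=0$, consider the pairs $(h,r)\in F_n$ with $h\in V_{n-1}$ and $\operatorname{sgn}h(x_n)=y$. Let $r_n$ be the requester of least rate among them. If $r_n(x_n)\le0$, add $(x_n,y)$ to the pseudo-labeled set.
4. If no pseudo-label was added, request $y_n$ and add $z_n$ to the labeled set.
5. Output a minimizer $h_n$ of $\widehat{err}_n$ over $V_n$, and set
$$F_{n+1}=\Big\{f\in F_n:\ l_n(f)\le\min_{F_n}l_n+\Delta'_n\Big\},\qquad l_n(f)=\frac1n\sum_{s\le n}\frac{Q_s f(z_s)}{p_s(x_s)}.$$

The slack terms are those of DGT. Define

$$L_n=\ln\frac{8n^2|F_1|^2\ln n}{\delta},\qquad \lambda_n=\ln\frac{(n+3)n^2}{\delta},\qquad \kappa_n=\ln\frac{n(n+1)|F_1|^2}{\delta},$$

$$\varepsilon_n=\sqrt{\frac Bn\ln\frac{n(n+1)|H|^2}{\delta}},\qquad \Lambda_n=2\varepsilon_n+4\varepsilon_n\Big(1+\tfrac12\ln\tfrac{\sqrt B}{4\varepsilon_n}\Big)_+^{1/2}.$$

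With $P_n=\sum_{s\le n}p_s(x_s)$ and $G_n=\sum_{s=0}^{n-1}\Delta'_s$, the slack terms are

$$\Delta'_n=\frac{2L_n}{n}\big(\sqrt{P_n}+6\sqrt{\lambda_n}\big),\qquad \phi_n=\frac{8B^2G_n+2B\kappa_n+2\sqrt{BG_n\kappa_n}}{n},$$

$$\tilde\Delta_n=\phi_n+\Lambda_n^2+2\Lambda_n\sqrt{\phi_n+\widehat{err}_n(h_{+1})+\widehat{err}_n(h_{-1})}.$$

About $\Lambda_n$ and $\phi_n$ we use only that $2\varepsilon_n\le\Lambda_n=\tilde O(n^{-1/2})$ and $8B^2G_n\le n\phi_n=\tilde O(G_n)$. For $n\ge2$ we have $L_n\ge3$ and $\lambda_n\ge\ln20$, and hence $\Delta'_n\ge20L_n/n$.

A few cases are left undefined in DGT. We set $\Delta'_0=\Delta'_1=1$, $\tilde\Delta_0=\infty$ and $0/0=0$, and we take the positive part in $\Lambda_n$. In Step 3, ties are broken by a fixed order on $R$, and the label is requested if no pair is available.

## 4 Theoretical Guarantees

We work under the assumption of DGT.

**Assumption 1.** *For some $r^*\in R$ and $C\ge0$, the pair $f^*=(h^*,r^*)$ satisfies $\mathbb E_zf^*=0$, and the rate of $r^*$ is at most $C\nu$.*

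Their analysis uses two disagreement coefficients, adapted from Hanneke [2007] and Beygelzimer et al. [2009]. Let $\rho(h,h')=\mathbb E_z|\ell(h(x),y)-\ell(h'(x),y)|$. Then $\theta,\theta'\in[0,\infty]$ are the least constants such that, for all $\gamma>0$,

$$\mathbb P_z\big[\exists h\in H:\ \rho(h,h^*)\le\gamma,\ \operatorname{sgn}h(x)\ne\operatorname{sgn}h^*(x)\big]\le\theta\gamma,$$

$$B\,\mathbb E_z\Big[\max_{f:\ \mathbb E_z|f-f^*|\le\gamma}\ \max_{y'}|f(x,y')-f^*(x,y')|\Big]\le\theta'\gamma.$$

**Theorem 1.** *Suppose Assumption 1 holds. On an event of probability at least $1-\delta$, every $n\ge1$ satisfies*

$$err(h_n)\le\nu+\tilde O\left(\sqrt{\frac\nu n}+\frac{1+\min\{\theta',\sqrt n,n\nu\}}{n}\right).$$

**Theorem 2.** *On the same event, every $n\ge1$ satisfies*

$$N_n=O\big(n\nu(\theta+C)\big)+\tilde O\big((1+\theta+\theta')(1+\theta')\big).$$

DGT print these bounds as $\nu+\tilde O(\sqrt{\nu/n}+1/n)$ and $\tilde O(n\nu(\theta+C))$. They derive both through their Theorem 5, treating $\theta'$ as a constant. Their second bound also omits the additive polylogarithmic terms of their Theorems 4 and 5. Under the same conventions, Theorems 1 and 2 are exactly their results.

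Theorem 1 gives slightly more. It yields the printed rate, with a problem-dependent constant, even when $\theta'=\infty$. Indeed, the minimum vanishes if $\nu=0$, and otherwise $\sqrt n/n=\nu^{-1/2}\sqrt{\nu/n}$.

Some dependence on the problem is unavoidable. Appendix C shows that both printed bounds are false if their constants may depend on $B$ alone. It also gives a one-line change to ALPS that removes $\theta'$ from Theorem 1.

### 4.1 Comparison to Earlier Analyses

We keep the outline of DGT: bound the noise, deduce that $h^*$ stays consistent, and then bound the risk and the requests. The last two stages go back to Dasgupta et al. [2008].

To carry out this outline, DGT use a relative deviation bound [Cortes et al., 2013], two martingale inequalities [Kakade and Tewari, 2009, Cesa-Bianchi and Gentile, 2008], and three results of Cortes et al. [2019]. Our only concentration tool is Lemma 1, which is classical; see Freedman [1973] and, for the square-root form, Okamoto [1959]. We also avoid splitting loss differences into positive and negative parts, tracking two noise terms for each pair of hypotheses, and proving $f^*\in F_n$ by a joint induction with consistency. The self-bounding step in Lemma 2(i) is the realizable case of an idea of Cortes et al. [2019].

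One step has no counterpart in DGT. Their Lemma 2 and their proof of Theorem 2 average over $x_n$ as though $r_n$ were determined by the past. However, Step 3 selects $r_n$ after seeing $x_n$. We handle this with inequality (4), a variant of the decoupling inequality of Block et al. [2024] for smoothed data. Related bounds appear in Xie et al. [2023], Blanchard [2024], and Chen and Yu [2026]. Our variant exploits a shrinking support, and we prove it directly.

## 5 Conclusion

The guarantees of ALPS follow from a Chernoff bound and a count of wrong pseudo-labels. We have not treated the extensions to VC classes and to $\mathbb E_zf^*>0$, which DGT mention without proof.

## A Proofs of the Generalization Bound

Discard the $D$-null set on which $f^*\ne0$. Then $l_n(f^*)=0$, so $f^*$ is never removed. Consequently, for all $n$,

$$f^*\in F_n,\qquad f(z)\le p_n(x)\ \text{ for }f\in F_n,\qquad l_n(f)\le\Delta'_n\ \text{ for }f\in F_{n+1}.\tag{2}$$

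Since $F_n$ shrinks, $p_n(x)$ is nonincreasing in $n$.

### A.1 Concentration Inequalities

For a sum $Z=\sum_{s\le n}X_s$ of adapted variables, write $\bar Z=\sum_{s\le n}\mathbb E[X_s\mid\text{rounds before }s]$. The history includes the true labels, whether requested or not.

**Lemma 1.** *Let $X_s\in[0,1]$ and $L>0$. Each of the inequalities*

$$Z\le\tfrac54\bar Z+5L,\qquad \bar Z\le\tfrac54Z+5L$$

*fails with probability at most $e^{-L}$. If $\bar Z$ is deterministic, the same is true of each of*

$$\sqrt Z\le\sqrt{\bar Z}+\sqrt L,\qquad \sqrt{\bar Z}\le\sqrt Z+\sqrt L.$$

*Proof.* For $\beta>0$, convexity gives $\beta^{X_s}\le1+(\beta-1)X_s$. Successive conditioning then gives $\mathbb E[\beta^Ze^{-(\beta-1)\bar Z}]\le1$. By Markov's inequality and $\ln\beta\ge1-1/\beta$,

$$(\beta-1)(Z/\beta-\bar Z)\le L$$

except with probability $e^{-L}$. Take $\beta=5/4$, $\beta=4/5$ and $\beta=1\pm\sqrt{L/\bar Z}$. The third inequality is trivial if $\bar Z=0$, and the fourth is trivial if $\bar Z\le L$. $\square$

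Let $w_s(z)$ be the probability that round $s$ issues a wrong pseudo-label, given the earlier rounds and $z_s=z$. Thus $\bar M_n=\sum_{s\le n}\mathbb E_zw_s$. Let $\mathcal E$ be the event that the following instances of Lemma 1 hold, (a) for all $n\ge1$ and (b)–(d) for all $n\ge2$.

**(a)** For the variables $\ell(h(x_s),y_s)/B$, we get

$$\sqrt{err(h)}\le\sqrt{err_n(h)}+\varepsilon_n\quad(h\in H),\qquad \sqrt{err_n(h^*)}\le\sqrt\nu+\varepsilon_n.$$

**(b)** By (2), the variables $\mathbb I\{f\in F_s\}Q_sf(z_s)/p_s(x_s)$ lie in $[0,1]$ and have conditional means $\mathbb I\{f\in F_s\}\mathbb E_zf$. We get

$$\mathbb E_zf\le\tfrac54l_n(f)+5L_n/n\le\tfrac32\Delta'_n\qquad(f\in F_{n+1}).$$

The bound $\mathbb E_zf\le\frac32\Delta'_n$ also holds trivially for $n=0,1$.

**(c)** Count the rounds $s\le n$ in which a wrong pseudo-label is issued and $h$ is right at $z_s$. This count is zero for $h\in V_n$, so we get

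$$\sum_{s\le n}\mathbb E_z\big[w_s\,\mathbb I\{h\text{ is right}\}\big]\le5L_n\qquad(h\in V_n).$$

**(d)** For $Z=M_n,N_n,P_n$ we get $Z\le\frac54\bar Z+5L_n$. In the other direction, $\bar P_n\le\frac54P_n+5\lambda_n$.

If $|H|\ge2$, the probability that $\mathcal E$ fails is at most

$$\frac{|H|+1}{|H|^2}\,\delta+\sum_{n\ge2}(2|F_1|+3)e^{-L_n}+\sum_{n\ge2}e^{-\lambda_n}\le(0.75+0.14+0.1)\,\delta<\delta.$$

If $|H|=1$, then $h_n=h^*$ and its sign is always proposed. In that case (a) is not needed, and (b)–(d) fail with probability below $\delta/2$.

The rest of Appendices A and B is deterministic and takes place on $\mathcal E$.

### A.2 Controlling the Noise and Consistency

We first estimate the accumulated slack $G_n$ from both sides.

**Lemma 2.**

*(i) $\bar P_n\le3\theta'G_n$, and $G_n=\tilde O(1+\min\{\theta',\sqrt n\})$.*

*(ii) If $n>100$, then $G_n\ge\frac32L_n\sqrt{\bar P_n+100}$.*

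*Proof.* (i) By (b), every $f\in F_s$ has $\mathbb E_z|f-f^*|\le\frac32\Delta'_{s-1}$. The triangle inequality and the definition of $\theta'$ give $\mathbb E_zp_s\le3\theta'\Delta'_{s-1}$, and summing proves the first claim. The formula for $\Delta'_s$ and (d) now give

$$G_n=\tilde O\big(1+\sqrt{\bar P_n}\big)=\tilde O\big(1+\sqrt{\min\{\theta'G_n,n\}}\big).$$

Solving for $G_n$ proves the second claim.

(ii) For $s\ge2$, (d) gives $(s\Delta'_s)^2\ge4L_s^2(P_s+36\lambda_s)\ge3L_s^2(\bar P_s+100)$. That is,

$$\Delta'_s\ge\frac{L_s}{\sqrt s}\cdot\sqrt{\frac{3(\bar P_s+100)}{s}}.$$

The first factor decreases for $s\ge5$, because there $s\,dL_s/ds=2+1/\ln s<L_s/2$. The second decreases because $\mathbb E_zp_s$ is nonincreasing. Summing over $5\le s<n$ gives $G_n\ge(1-5/n)\sqrt3\,L_n\sqrt{\bar P_n+100}$. $\square$

The next lemma shows that the slack covers the wrong pseudo-labels.

**Lemma 3.** *For all $n\ge1$, $M_n+1\le4BG_n$. Hence $\eta_n:=B(M_n+1)/n\le\phi_n/2$.*

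*Proof.* If $n\le100$, every term of $G_n$ is at least $0.6$, and the claim follows from $M_n\le n$. Let $n>100$.

Among the pairs $(h,r)\in F_s$ with $h\in V_{s-1}$, choose a *leader* $(g_s,u_s)$ whose requester has the least rate, breaking ties as in Step 3. (If there is no such pair, then $w_s=0$ and the round contributes nothing below.) The leader is determined before $x_s$ arrives, and in Step 3,

$$\operatorname{sgn}g_s(x_s)\text{ is the proposed label}\quad\Longrightarrow\quad r_s=u_s.\tag{3}$$

We split $w_s$ according to whether $g_s$ is wrong or right.

*The leader is wrong.* A wrong pseudo-label then agrees with $g_s$, so by (3) it requires $u_s(x)\le0$. By (1) and (b),

$$\mathbb E_z\big[w_s\,\mathbb I\{g_s\text{ is wrong}\}\big]\le\tfrac32B\Delta'_{s-1}.$$

These terms contribute at most $\frac32BG_n$ to $\bar M_n$.

*The leader is right.* Put $q_s=w_s\mathbb I\{g_s\text{ is right}\}$ and $U=\sum_{s\le n}q_s$. Since $g_t\in V_{t-1}$, (c) gives $\sum_{s<t}\mathbb E_z[q_sq_t]\le5L_n$ for $t\le n$. (For $t\le2$ this is trivial.)

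Let $\tau(z)$ be the last $t\le n$ with $w_t(z)>0$, or $0$ if there is none. Then $\tau\ge t$ wherever $q_t>0$. By Cauchy–Schwarz,

$$(\mathbb E_zU)^2\le\mathbb E_z\tau\cdot\mathbb E_z\frac{U^2}{\tau}\le\mathbb E_z\tau\cdot\sum_{t\le n}\frac1t\,\mathbb E_z\Big[q_t^2+2\sum_{s<t}q_sq_t\Big]\le5L_n^2\,\mathbb E_z\tau.\tag{4}$$

The last step holds because each expectation in the sum is at most $10L_n+1$, and $1+\ln n\le(L_n-1)/2$.

If $w_t(z)>0$, the pair chosen in Step 3 satisfies the premise of (1), so $p_t(x)\ge1/B$ by (2). By monotonicity, the same bound holds in all earlier rounds. Hence $\tau(z)\le B\sum_{s\le n}p_s(x)$, and $\mathbb E_z\tau\le B\bar P_n$.

Adding the two cases, and applying (d) and then Lemma 2(ii), we obtain

$$\begin{aligned}M_n+1&\le\tfrac54\Big(\tfrac32BG_n+L_n\sqrt{5B\bar P_n}\Big)+6L_n\\&\le2BG_n+3BL_n\sqrt{\bar P_n+100}\ \le\ 4BG_n.\qquad\square\end{aligned}$$

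Each wrong pseudo-label changes a total loss by at most $B$. Therefore (a) implies, for every $h\in H$,

$$\sqrt{err(h)}\le\sqrt{\widehat{err}_n(h)+\eta_n}+\varepsilon_n,\qquad \widehat{err}_n(h^*)+\frac Bn\le(\sqrt\nu+\varepsilon_n)^2+\eta_n.\tag{5}$$

**Lemma 4.** *For all $n\ge0$, $h^*\in V_n$. Moreover, whatever the value of $x_{n+1}$, the only label that can be proposed in round $n+1$ is $y^*=\operatorname{sgn}h^*(x_{n+1})$.*

*Proof.* We have $V_0=H$, and the second claim for $n$ preserves $h^*$ in $V_{n+1}$. It thus suffices to deduce the second claim from the first.

Since $h^*\in V_n$, the hypothesis $h_{y^*}$ exists. If $n=0$, or if $h_{-y^*}$ does not exist, then $-y^*$ is not proposed. Otherwise, put $a=\widehat{err}_n(h_{y^*})$ and $b=\widehat{err}_n(h_{-y^*})$. The hypothesis $h^*$ competes in the minimization defining $h_{y^*}$, and the new point costs at most $B$. By (5),

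$$a\le\widehat{err}_n(h^*)+B/n\le(\sqrt\nu+\varepsilon_n)^2+\eta_n.\tag{6}$$

Since $\nu\le err(h_{-y^*})$, (5) also gives $\sqrt\nu\le\sqrt{b+\eta_n}+\varepsilon_n$. Substituting this into (6) and expanding the square,

$$a-b\le2\eta_n+4\varepsilon_n^2+4\varepsilon_n\sqrt{b+\eta_n}\le\tilde\Delta_n,$$

because $2\eta_n\le\phi_n$ and $2\varepsilon_n\le\Lambda_n$. So $-y^*$ is not proposed. $\square$

### A.3 Final Generalization Bound

*Proof of Theorem 1.* By Lemma 4, $\widehat{err}_n(h_n)\le\widehat{err}_n(h^*)$. Hence (5) gives

$$\sqrt{err(h_n)}\le\sqrt{(\sqrt\nu+\varepsilon_n)^2+2\eta_n}+\varepsilon_n\le\sqrt{\nu+2\eta_n}+2\varepsilon_n.$$

Squaring, and using $4\varepsilon_n\sqrt{2\eta_n}\le4\varepsilon_n^2+2\eta_n$, we get

$$err(h_n)\le\nu+4\varepsilon_n\sqrt\nu+8\varepsilon_n^2+\frac{4B(M_n+1)}{n}.\tag{7}$$

Lemmas 2(i) and 3 give $M_n=\tilde O(1+\min\{\theta',\sqrt n\})$. By Lemma 4, every wrong pseudo-label is a mistake of $h^*$, so (a) also gives $M_n\le n\,err_n(h^*)\le2n(\nu+\varepsilon_n^2)$. Since $\varepsilon_n=\tilde O(n^{-1/2})$, the theorem follows. $\square$

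## B Proof of the Label Complexity

*Proof of Theorem 2.* Fix the first $s\ge1$ rounds. We bound the conditional probability of each of the three reasons for a request in round $s+1$.

*No label is proposed.* In the notation of Lemma 4, both hypotheses exist and

$$b\le a+\tilde\Delta_s\le a+\phi_s+3\Lambda_s^2+\tfrac12(\phi_s+a+b).$$

Thus $b\le3a+3\phi_s+6\Lambda_s^2$. By (5) and (6),

$$\rho(h_{-y^*},h^*)\le err(h_{-y^*})+\nu\le2(b+\eta_s+\varepsilon_s^2)+\nu\le16(\nu+\phi_s+\Lambda_s^2).$$

The right side does not depend on $x_{s+1}$, and $h_{-y^*}$ disagrees in sign with $h^*$ at $x_{s+1}$. This case therefore has probability at most $16\theta(\nu+\phi_s+\Lambda_s^2)$.

*The coin gives $Q_{s+1}=1$.* This has probability $\mathbb E_zp_{s+1}$.

*The requester asks for the label.* By (2) and Lemma 4, $f^*$ is available in Step 3 and is a candidate for the leader $(g,u)$ of this round. So $u$ has rate at most $C\nu$. By (3), a request requires that $u(x_{s+1})>0$ or that $g$ and $h^*$ disagree in sign at $x_{s+1}$. In the latter case, one of them is wrong. Hence at least one of the following occurs:

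- $u(x_{s+1})>0$. This has probability at most $C\nu$.
- $u(x_{s+1})\le0$ and $g$ is wrong. By (1) and (b), this has probability at most $\frac32B\Delta'_s$.
- $h^*$ is wrong. By (1), this forces $r^*(x_{s+1})>0$, so it has probability at most $C\nu$.

Summing over the rounds gives

$$\bar N_n\le1+(16\theta+2C)\,n\nu+16\theta\sum_{s=1}^{n-1}(\phi_s+\Lambda_s^2)+\bar P_n+\tfrac32BG_n.$$

By Lemma 2(i), $G_n=\tilde O(1+\theta')$, $\bar P_n\le3\theta'G_n$, and $\phi_s+\Lambda_s^2=\tilde O((1+\theta')/s)$. Finally, (d) passes from $\bar N_n$ to $N_n$. $\square$

## C The Role of $\theta'$

**Proposition 1.** *Fix $\delta$. For each large $n$ there is a problem satisfying Assumption 1, with $B=8$, $|F_1|=6$, $C=1$, $\theta=0$ and $\nu=\frac32n^{-2/3}$, on which with probability $1-o(1)$,*

$$err(h_n)-\nu=\tfrac12n^{-2/3}\qquad\text{and}\qquad N_n\ge n/5.$$

Without $\theta'$, the two guarantees would bound these quantities by $\tilde O(n^{-5/6})$ and $\tilde O(n^{1/3})$.

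*Proof.* Let $\mu=n^{-2/3}$, and let $D$ put mass $1-\mu$ on $(0,+1)$ and mass $\mu$ on $(1,-1)$. Use the hinge loss $(1-yh(x))_+$, capped at $8$. Let $H$ consist of $h^*(x)=1-x/2$ and $h\equiv1$. Let $R$ consist of $r^*(x)=x$ and the constants $\pm1$. The parameters are as stated, $err(h)-\nu=\mu/2$, and $+1$ is proposed in every round.

All pairs take values in $[0,\frac14]$. The pair $(h,+1)$ vanishes identically and is never removed. The pair $f^\circ=(h,-1)$ equals $\frac14\mathbb I\{y=-1\}$. As long as $f^\circ\in F_s$, we therefore have

$$p_s\equiv\tfrac14,\qquad \Delta'_s\ge s^{-1/2},\qquad l_s(f^\circ)\le k_s/s,$$

where $k_s=x_1+\dots+x_s$. Doob's maximal inequality for the reverse martingale $k_s/s$ gives

$$\mathbb P\Big[\max_{s\le n}k_s/s>n^{-1/2}\Big]\le\mu\sqrt n=o(1).$$

Outside this event, $f^\circ$ survives all $n$ rounds. Its requester has rate zero, so labels are requested exactly when independent coins of bias $\frac14$ come up $1$.

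By Chebyshev's inequality, with probability $1-o(1)$ we then have $N_n\ge n/5$, and most occurrences of $x=1$ receive the pseudo-label $+1$. Each of these favors $h$ by $\frac12$, and each requested occurrence favors $h^*$ by $\frac12$. Hence $h_n=h$. $\square$

**Proposition 2.** *Change Step 5 so that $F_{n+1}$ keeps only the minimizers of $l_n$ over $F_n$, leaving the formula for $\tilde\Delta_n$ as it is. Then Theorem 2 still holds, and Theorem 1 improves to*

$$err(h_n)\le\nu+\tilde O\Big(\sqrt{\nu/n}+1/n\Big),$$

*with no dependence on $\theta'$.*

*Proof.* Appendices A and B use the trimming rule only through (2) and $F_{n+1}\subseteq F_n$, so they remain valid. Now $l_s$ vanishes on $F_{s+1}$, and (b) gives $\mathbb E_zf\le5L_s/s$ there for $s\ge2$. The first case in Lemma 3 thus contributes $\tilde O(1)$ to $\bar M_n$.

By Lemma 4, $w_s$ vanishes wherever $h^*$ is right, so $\mathbb E_z\tau\le n\nu$. Inequalities (4) and (d) give $M_n=\tilde O(1+\sqrt{n\nu})$, and (7) completes the proof. $\square$
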